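\documentclass{article}
\usepackage{xspace,fullpage,amsthm,amsmath,amssymb}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\F}{\mathbb{F}}
\newcommand{\minbsc}{\ensuremath{\textsc{MinPseudo}_{\mathrm{BSC}}}\xspace}
\newcommand{\minawgn}{\ensuremath{\textsc{MinPseudo}_{\mathrm{AWGN}}}\xspace}
\newcommand{\sat}{\textup{\textsc{3Sat}}\xspace}
\newcommand{\gapsat}{\textup{\textsc{Gap3Sat}}\xspace}
\newcommand{\gapcsp}{\textup{\textsc{Gap2Csp}}\xspace}
\newcommand{\scan}{\textup{\textsf{Scan}}\xspace}
\newcommand{\tower}{\textup{\textsf{Tower}}\xspace}
\newcommand{\cweight}{\textup{\textsf{Counterweight}}\xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}{Definition}

\title{On the Hardness of Approximating Pseudoweights of LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
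\maketitle

\begin{abstract}
The error-floor of linear programming (LP) decoding is governed by the minimum pseudoweight of the Tanner graph. For codes of length $N$ whose Tanner graphs have maximum degree three, we prove that it is NP-hard to approximate this quantity within $N^{1/2-\epsilon}$ on the binary symmetric channel, and within any constant on the Gaussian channel. The first factor improves to $N^{1-\epsilon}$ unless \sat with $n$ clauses can be solved in time $2^{\sqrt n\polylog n}$. For every fixed rational crossover probability in $(0,1/2)$, it is also NP-hard to tell whether LP decoding fails with probability at least $2^{-N^{\epsilon}}$ or at most $2^{-N^{1/2-\epsilon}}$.
\end{abstract}

\section{Introduction}

Low-density parity-check (LDPC) codes are often operated at error rates too small to simulate. Their performance in this range, the \emph{error-floor}, has to be predicted from the Tanner graph. On the erasure channel the relevant structures are stopping sets. On the Binary Symmetric Channel (BSC) and the Additive White Gaussian Noise (AWGN) channel, trapping sets describe the failures of message passing only in part.

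For the LP decoder of Feldman, Wainwright and Karger~\cite{FWK}, an exact description is available on all of these channels. The decoder fails because of \emph{pseudocodewords}, which also arise in the analysis of message passing through graph covers~\cite{VK}. The exponent of its error-floor is determined by the \emph{minimum pseudoweight} for the channel~\cite{wiberg,FKKR,VK}. Several search procedures look for pseudocodewords of low weight and for \emph{instantons}, the minimal noise patterns that cause failure~\cite{CS,CCV,CCSV}. They give upper bounds on the minimum pseudoweight, with no guarantee of how close these bounds are.

The complexity of the corresponding combinatorial parameters has been studied at length. Computing the stopping distance is NP-hard~\cite{KS}. McGregor and Milenkovic~\cite{MM} gave inapproximability results for stopping and trapping sets and related them to error-floor estimation. Their paper is the starting point of ours. It lists pseudocodewords and instantons among the causes of error-floors, but does not determine their complexity, and its corollary on error-floor estimation does not cover the AWGN channel. Later work treats absorbing sets~\cite{DB} and the minimum distance of regular LDPC codes~\cite{JPLWY}. Recently, Hair and Sahai~\cite{HS} showed that the minimum distance of a general linear code is NP-hard to approximate within $N^{1-\epsilon}$.

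These results do not transfer to pseudoweights. They bound the size of a support, whereas a pseudocodeword can have small weight and very large support: a small configuration that violates a few checks can often be repaired by a thin layer of small values. The related nullspace constant of a real matrix is NP-hard to compute~\cite{TP}, but a Tanner graph imposes only inequalities of a very special form. We know of no earlier hardness result for the minimum BSC or AWGN pseudoweight.

We make three contributions, all for Tanner graphs of maximum degree three. First, we show that approximating the minimum BSC pseudoweight within $N^{1/2-\epsilon}$ is NP-hard. Unless \sat with $n$ clauses can be solved in time $2^{\sqrt n\polylog n}$, no polynomial-time algorithm achieves even the factor $N^{1-\epsilon}$. Second, we show that approximating the minimum AWGN pseudoweight within any constant is NP-hard, and we exclude the factor $2^{(\log N)^{1-\epsilon}}$ unless NP has quasi-polynomial time algorithms. Third, we show that at a fixed noise level on the BSC, even the \emph{logarithm} of the failure probability of LP decoding is NP-hard to approximate within $N^{1/2-\epsilon}$. All reductions are deterministic.

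Section~\ref{sec:setup} defines the problems, and Section~\ref{sec:hard} collects the known results that we use. Section~\ref{sec:main} constructs gap instances of unrestricted degree. Section~\ref{sec:ldpc} converts them into LDPC codes and proves the inapproximability theorems. Section~\ref{sec:floor} treats the error-floor, and Section~\ref{sec:conc} concludes.

\section{Definitions and Problem Formulation}\label{sec:setup}

A Tanner graph $G=(L\cup R,E)$ has variable nodes $L$ and check nodes $R$, and its length is $N=|L|$. We assume that no node is isolated. We write $\Gamma(c)$ for the set of neighbors of a check $c$, and we often specify a check by this set. For $x\in\mathbb R^L$ and $S\subseteq L$, let $x(S)=\sum_{v\in S}x_v$. Logarithms are to base two.

\begin{definition}[Pseudocodewords]
A \emph{pseudocodeword} of $G$ is a vector $x\in\mathbb R_{\ge0}^L$ such that
\[
x_v\le x(\Gamma(c)\setminus\{v\})\qquad\text{for every edge }(v,c).
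\]
\end{definition}

The pseudocodewords form a convex cone, the \emph{fundamental cone}. It contains the indicator vector of every stopping set, that is, of every set that meets no check exactly once.

On a symmetric channel one may assume that the zero codeword was sent. Each variable node receives a \emph{cost} $\gamma_v$ proportional to its log-likelihood ratio. Counting ties as failures, the LP decoder fails if and only if some nonzero pseudocodeword has cost $\sum_v\gamma_vx_v\le0$~\cite{FWK,VK}. On the BSC, $\gamma_v=-1$ if bit $v$ is flipped and $\gamma_v=1$ otherwise.

\begin{definition}[BSC Instanton Size]
$\kappa(G)$ is the least size of a set $S\subseteq L$ such that $x(S)\ge\|x\|_1/2$ for some nonzero pseudocodeword $x$.
\end{definition}

Thus $\kappa(G)$ is the least number of bit flips on which the LP decoder fails. The minimum BSC pseudoweight of~\cite{FKKR} equals $2\kappa(G)-1$ or $2\kappa(G)$, so it suffices to study $\kappa$.

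\begin{definition}[AWGN Pseudoweight]
$\omega(G)$ is the minimum of $\|x\|_1^2/\|x\|_2^2$ over nonzero pseudocodewords $x$.
\end{definition}

A minimum over an empty set is $\infty$. We also need a relative version of $\omega$. Call $T\subseteq L$ \emph{dominant} if $x_v\le x(T)$ for every pseudocodeword $x$ and every $v\in L$. For such a set, let $\omega_T(G)$ be the minimum of $x(T)^2/\sum_{v\in T}x_v^2$ over nonzero pseudocodewords.

\paragraph{Our Results:} We study two problems.
\begin{enumerate}
\item \minbsc: Given $G$, compute $\kappa(G)$ (Theorems~\ref{th:bsc} and~\ref{th:opt}).
\item \minawgn: Given $G$, compute $\omega(G)$ (Theorem~\ref{th:awgn}).
\end{enumerate}
Our lower bounds apply even to algorithms that only estimate the value. Theorem~\ref{th:floor} concerns the failure probability itself.

\section{NP-hard Problems and a Hashing Lemma}\label{sec:hard}

We reduce from the following problems.
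\begin{enumerate}
\item \textbf{Satisfiability, \sat:} Decide whether a 3-CNF formula is satisfiable. By padding, we may assume that it has $n$ variables and $n$ clauses, with $n$ larger than any given constant.
\item \textbf{Gap Satisfiability, \gapsat:} There are a constant $\alpha>0$ and a polynomial-time reduction that maps a formula with $n_0$ clauses to a 3-CNF formula with at most $n_0\polylog n_0$ variables and clauses. It preserves satisfiability. If the input is unsatisfiable, no assignment satisfies more than a $1-\alpha$ fraction of the output clauses~\cite{dinur}.
\item \textbf{Binary Constraint Satisfaction, \gapcsp:} The input is a list of constraints, each on two distinct variables over an alphabet $\Sigma$. For every $\sigma>0$ there is a fixed $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those in which no assignment satisfies more than a $\sigma$ fraction of the constraints~\cite{ALMSS,raz}.
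\end{enumerate}

The next lemma is a form of the expansion property of multiplicity codes, due to Kalev and Ta-Shma~\cite{KT}. We include a proof, by their method, of the version that we need.

\begin{lemma}\label{lem:hash}
Let $q$ be prime and let $s,h,m$ be positive integers with $shm\le q$. Let $\mathcal F\subseteq\F_q[X]$ be a set of polynomials of degree less than $m$, with $q|\mathcal F|<h^s$. One can assign to each $f\in\mathcal F$ a set of fewer than $shm$ \emph{exceptional} elements of $\F_q$ so that the following holds. If $f,g\in\mathcal F$ are congruent modulo $(X-\mu)^s$ and $\mu$ is exceptional for neither, then $f=g$.
\end{lemma}
\begin{proof}
For $Q\in\F_q[Y_0,\dots,Y_{s-1}]$ write $Q[f]=Q(f,f',\dots,f^{(s-1)})\in\F_q[X]$. By counting coefficients, there is a nonzero $Q_0$ with individual degrees less than $h$ such that $Q_0[f](\mu)=0$ for all $f\in\mathcal F$ and $\mu\in\F_q$. Since $\deg Q_0[f]<shm\le q$, we have $Q_0[f]=0$.

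As long as $Q_j$ is not constant, let $Q_{j+1}$ be its derivative with respect to the variable of largest index that occurs in it. Since $h\le q$, this sequence ends in a nonzero constant. Let $j(f)$ be the least $j$ with $Q_{j+1}[f]\ne0$, and declare the roots of $Q_{j(f)+1}[f]$ exceptional for $f$.

Suppose that $f\ne g$ and $\mu$ violate the conclusion. The derivatives of $f$ and $g$ of order less than $s$ agree at $\mu$. Since $\mu$ is not exceptional, these values determine $j(f)$ and $j(g)$, which therefore have a common value $j$. Let $Y_e$ be the last variable of $Q_j$, and let $d$ be the order of vanishing of $f-g$ at $\mu$. Then $e<s\le d<q$, so $(f-g)^{(i)}$ has order exactly $d-i$ for $i\le e$.

Expand $Q_j[f]-Q_j[g]$ in powers of these differences. The term $Q_{j+1}[g]\,(f-g)^{(e)}$ has order exactly $d-e\ge1$. The other linear terms and all higher terms have larger order. This contradicts $Q_j[f]=Q_j[g]=0$.
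\end{proof}

\section{Hardness of Approximation: The Gap Instances}\label{sec:main}

Throughout, $A\ge20$ is a fixed integer, and inequalities are asserted for $n$ sufficiently large in terms of the fixed parameters.

\subsection{Gap Instances for \minbsc}

Call a Tanner graph \emph{two-sided} if its variable nodes are divided into \emph{heads} and \emph{steps}, every check is adjacent to exactly one head, and every step has degree four. For a pseudocodeword $x$, the \emph{slack} of a check is the total value of its steps minus the value of its head. It is nonnegative. With $D$ denoting the total slack, we have
\begin{equation}\label{eq:slack}
F(x):=4\sum_{v\text{ step}}x_v=\sum_{v\text{ head}}\deg(v)\,x_v+D .
\end{equation}
We show that it is hard to tell whether a few heads can account for all of $F(x)$.

\begin{proposition}\label{prop:tower}
In polynomial time one can map a \sat formula to an integer $Z\ge n$ and a two-sided graph $G_0$ with at most $Z^{A+4}$ edges such that the following hold, with $K=Z^{A-11}$ and $\beta=Z^{-5}$.
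\begin{enumerate}
\item[(a)] If the formula is satisfiable, $G_0$ has a $0/1$ pseudocodeword with $D=0$ and $0<F(x)\le Z^4$.
\item[(b)] Otherwise, every pseudocodeword $x$ and every set $S$ of at most $K$ heads satisfy
\[
\sum_{v\in S}\deg(v)\,x_v\le(1-\beta)F(x).
\]
\end{enumerate}
\end{proposition}

The graph is built from tables joined by projection checks, as in~\cite{DKRS}. Hair and Sahai~\cite{HS} also use the Kalev--Ta-Shma bound to control collisions in such tables. Our tables record hashes of the prefixes of an assignment, and our analysis must allow vectors of arbitrary support.

\subsubsection{The \scan}

Choose a prime $q\in[n^A,2n^A]$. Let $Y$ be the set of polynomials over $\F_q$ of degree less than $A$. Identify a bit string $w_1\cdots w_i$ with $\sum_jw_jX^{j-1}$, and for $\mu\in\F_q$ put
\[
H_\mu(w)=w\bmod(X-\mu)^A\in Y.
\]
A \emph{track} is a triple $\tau=(\mu,\nu,c)$, where $\mu,\nu\in\F_q$ and $c$ is a clause. A track reads an assignment one bit at a time. It remembers two hashes of the prefix read so far, and whether that prefix satisfies $c$. The variable nodes of a \scan are arranged in the following tables, where $i\in[n]$.
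\begin{itemize}
\item The \emph{root table} has a single node, the root.
\item The \emph{hash table} $(i,\mu)$ has one node for each $y\in Y$.
\item The \emph{state table} $(i,\tau)$ has one node for each $(y,y',f)\in Y^2\times\{0,1\}$. The state table $(0,\tau)$ is the root table, whose node is read as $(0,0,0)$.
\item The \emph{step table} $(i,\tau)$ has one node for each state $(y,y',f)$ of table $(i-1,\tau)$ and each bit $b$. The \emph{successor} of this step is
\[
\bigl(y+H_\mu(bX^{i-1}),\ y'+H_\nu(bX^{i-1}),\ f'\bigr),
\]
where $f'=1$ exactly when $f=1$ or setting variable $i$ to $b$ satisfies $c$. For $i=n$ we keep only the steps with $f'=1$.
\end{itemize}
All nodes other than steps are heads. The step table $(i,\tau)$ has four maps to other tables. It maps to the state table $(i-1,\tau)$ by forgetting $b$, to the state table $(i,\tau)$ by taking the successor, and to the hash tables $(i,\mu)$ and $(i,\nu)$ by taking the first and second components of the successor. For each such map and each node $v$ of its target table, we add a check adjacent to $v$ and to all preimages of $v$.

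Let $x$ be a pseudocodeword with root value $\rho$ and total slack $D$. The total value of a step table exceeds that of a target table by the slack of the checks between them. Every table is joined to the root by a chain of distinct maps, so
\begin{equation}\label{eq:table}
\text{every table has total value at most }\rho+D.
\end{equation}

\begin{lemma}\label{lem:scan}
Suppose that the formula is unsatisfiable. Let $K_0=q^{A-10}$, and let $U$ be the total value of the hash nodes whose value is at most $\rho/K_0$. Then $U+D\ge\rho/(4n)$.
\end{lemma}
\begin{proof}
We may assume $\rho=1$ and $D\le1$. For a string $w$ of length $i$, write $x_{i,\mu}(w)$ for the value of the node $H_\mu(w)$ in the hash table $(i,\mu)$. Put $\delta=n^{-3}$.

\emph{Measures on strings.} Fix a track $\tau=(\mu,\nu,c)$. We define measures $P_i$ on $\{0,1\}^i$ whose images in the state table $(i,\tau)$ and in the hash tables $(i,\mu)$ and $(i,\nu)$ are pointwise at most $x$. The measure $P_0$ gives mass one to the empty string.

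Given $P_{i-1}$, divide the mass of each string between its extensions, in proportion to the values of the steps leaving its state. The value of a state is at most the total value of these steps, so the image in the step table is at most $x$. At a node of any of the three tables above, the image therefore exceeds $x$ by at most the slack of the corresponding check. Remove the excess mass to obtain $P_i$. Over all $i$, at most $D$ is removed. Every string in the support of $P_n$ satisfies $c$.

\emph{Candidate strings.} Next we define small sets of strings that do not depend on the track. Let $\Lambda_0$ consist of the empty string, with weight $\pi_0=1$. Given $\Lambda_{i-1}$ of size at most $2K_0/\delta$, let $C_i=\Lambda_{i-1}\times\{0,1\}$. Apply Lemma~\ref{lem:hash} to $C_i$ with $s=A$, $m=n$ and $h=\lceil q/n^8\rceil$. This is permitted because
\[
shm\le\delta^2q\qquad\text{and}\qquad q|C_i|\le4qn^3K_0<q^{A-8}\le h^s.
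\]
For $w\in C_i$ put
\[
\pi_i(w)=\frac1q\sum_{\mu\text{ not exceptional for }w}x_{i,\mu}(w),
\]
and let $\Lambda_i=\{w\in C_i:\pi_i(w)\ge\delta/K_0\}$. By Lemma~\ref{lem:hash}, no hash node contributes to the weights of two strings. Hence \eqref{eq:table} gives
\begin{equation}\label{eq:pi}
\sum_{w\in C_i}\pi_i(w)\le1+D\le2 .
\end{equation}
In particular $|\Lambda_i|\le2K_0/\delta$, and the definition can continue.

\emph{Most mass stays on the candidates.} On a track $(\mu,\nu,c)$, the empty string \emph{survives}. A string $w$ of length $i\ge1$ survives if its prefix $w^-$ of length $i-1$ survives and
\begin{enumerate}
\item[(i)] $\mu$ is not exceptional for $w$;
\item[(ii)] $x_{i,\nu}(w)\le\pi_i(w)/\delta$;
\item[(iii)] $x_{i,\nu}(w)>1/K_0$.
\end{enumerate}
By (ii) and (iii), a survivor lies in $\Lambda_i$. Its extensions thus lie in $C_{i+1}$, so the definition makes sense. A survivor also satisfies $P_i(w)\le\pi_i(w)/\delta$.

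We bound the $P_i$-mass of the extensions of survivors that fail to survive, averaged over independent uniform $\mu$ and $\nu$.
\begin{itemize}
\item Such a string has mass at most $P_{i-1}(w^-)\le\pi_{i-1}(w^-)/\delta$, and it violates (i) for at most a $\delta^2$ fraction of the $\mu$. By \eqref{eq:pi}, violations of (i) cost at most $4\delta$.
\item By Markov's inequality, $w$ violates (ii) for at most a $\delta+\delta^2$ fraction of the $\nu$, the second term accounting for exceptional $\nu$. Its mass is at most $x_{i,\mu}(w)$, which does not depend on $\nu$. So the strings that satisfy (i) and violate (ii) cost at most $(\delta+\delta^2)\sum_w\pi_i(w)\le4\delta$.
\item The strings that violate (iii) have mass at most the contribution of the table $(i,\nu)$ to $U$.
\end{itemize}
Summing over $i$, the average $P_n$-mass of the survivors is at least $1-D-U-8n\delta$.

On the other hand, by (i), this average is at most the sum of $\pi_n(w)$ over the $w\in C_n$ that satisfy $c$. Every $w$ violates one of the $n$ clauses. Averaging over $c$ and using \eqref{eq:pi}, we get
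\[
1-D-U-8n\delta\le(1-1/n)(1+D).
\]
Therefore $U+2D\ge1/n-8/n^2\ge1/(2n)$.
\end{proof}

\subsubsection{The \tower}

A \scan has roughly $K_0^2$ nodes, but only roughly $K_0$ hash nodes. We exploit this by recursing on the hash nodes alone. The \tower has $A$ levels. Level one is a single \scan. For $j<A$, every hash node on level $j$ is the root of its own \scan on level $j+1$.

\begin{proof}[Proof of Proposition~\ref{prop:tower}]
Let $G_0$ be the \tower and let $Z=q^A$. A \scan has at most $q^3$ tables, $q^{A+2}$ hash nodes and $q^{2A+3}$ edges. Hence $G_0$ has at most $Aq^{(A+2)(A-1)+2A+3}\le Z^{A+4}$ edges.

Let $x$ be a pseudocodeword, and let $\rho$ be the value of the top root. Let $r_j$ and $D_j$ be the total root value and the total slack on level $j$. By \eqref{eq:table}, the total value on level $j$, and in particular $r_{j+1}$, is at most $q^3(r_j+D_j)$. By induction,
\begin{equation}\label{eq:F}
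F(x)\le4Aq^{3A}(\rho+D)\le Z^4(\rho+D).
\end{equation}

A satisfying assignment selects one node in every table of a \scan. Make this selection on level one, and recursively in every \scan whose root is selected. Each check then contains either no selected node, or its head and one step. Together with \eqref{eq:F}, this proves (a).

For (b), let $U_j$ be the total value of the hash nodes on level $j$ whose value is at most $\rho K_0^{-j}$, and let $U_0=\rho$. Apply Lemma~\ref{lem:scan} to each \scan rooted at a node counted in $U_{j-1}$. This gives $U_j+D_j\ge U_{j-1}/(4n)$, and so
\[
U_A+D\ge\rho(4n)^{-A}\ge3\rho/Z .
\]
The set $S$ contributes at most $K\rho K_0^{-A}=\rho/Z$ to $U_A$. By \eqref{eq:slack} and \eqref{eq:F},
\[
F(x)-\sum_{v\in S}\deg(v)\,x_v\ \ge\ \max\{D,\,2\rho/Z\}\ \ge\ \frac{\rho+D}{Z}\ \ge\ \beta F(x).\qedhere
\]
\end{proof}

\subsection{Gap Instances for \minbsc under a Stronger Assumption}

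The margin $\beta$ in Proposition~\ref{prop:tower} is small, and exploiting it will cost a factor of about $K$ in the code length. A slower reduction gives a constant margin. It uses the polynomials $(X-\mu)^s$ as evaluation points, a device that also appears in~\cite{HS}.

\begin{proposition}\label{prop:cells}
In time $2^{\sqrt{n_0}\polylog n_0}$ one can map a \sat formula with $n_0$ clauses to an integer $Z\ge n_0$, a Tanner graph with between $Z^A$ and $Z^{A+4}$ edges, and a set $T$ of at most $Z^{A+3}$ variable nodes. Every pseudocodeword satisfies $\sum_v\deg(v)x_v\le\sqrt Z\,x(T)$, and the following hold.
\begin{enumerate}
\item[(a)] If the formula is satisfiable, some nonempty stopping set contains at most $Z$ nodes of $T$.
\item[(b)] Otherwise, $x(S)\le x(T)/4$ for every pseudocodeword $x$ and every $S\subseteq T$ with $|S|\le Z^{A-2}$.
\end{enumerate}
\end{proposition}
\begin{proof}
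Pass to a \gapsat instance with at most $n=n_0\polylog n_0$ variables and clauses. After adding dummy variables, divide the variables into $u=\lceil\sqrt n\rceil$ blocks of $u$ bits. Regard the value $a_i$ of block $i$ as a polynomial of degree less than $u$.

Fix $t$ with $(1-\alpha)^t\le1/16$ and put $r=3t$. For each $t$-tuple of clauses, form a \emph{constraint} $C$ requiring all of them, and fix a set $I$ of exactly $r$ blocks containing their variables. Let $R_0\le n^t$ be the number of constraints. Choose a prime $q\in[n^{3A},2n^{3A}]$ and put
\[
Z=q^u,\qquad s=Au,\qquad m=s+u,\qquad \Delta=q^r,\qquad \theta_\mu=(X-\mu)^s .
\]

A \emph{point} is a pair $(\mu,y)$ with $\mu\in\F_q^u$ and $y\in\F_q[X]$ of degree less than $m$. A \emph{cell} is specified by a constraint $C$, values $(a_i)_{i\in I}$ that satisfy it, elements $(\mu_i)_{i\notin I}$ of $\F_q$, and a polynomial $y_0$ of degree less than $m$. It contains the $\Delta$ points
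\[
\Bigl(\mu,\ y_0+\sum_{i\in I}\theta_{\mu_i}a_i\Bigr),\qquad(\mu_i)_{i\in I}\in\F_q^I .
\]
The variable nodes are the cells, which form $T$, and two nodes $z_g,z_g'$ for each point $g$. For each point $g$ we add the following checks:
\begin{itemize}
\item $\{z_g,z_g'\}$, and $\{v,z_g,z_g'\}$ for each cell $v$ containing $g$;
\item for each constraint $C$, a check consisting of $z_g$ and all cells with constraint $C$ that contain $g$.
\end{itemize}
There are $Z^{A+2}$ points and at most $R_02^{ru}q^{u-r}Z^{A+1}\le Z^{A+3}$ cells, and the bounds on the number of edges follow. Every pseudocodeword satisfies
\begin{equation}\label{eq:z}
x_v\le2x_{z_g}\quad(g\in v),\qquad\qquad\sum_gx_{z_g}\le\Delta\,x(T)/R_0 .
\end{equation}
Cells have degree $2\Delta$, and the other variable nodes have degree at most $3R_02^{ru}$. Hence $\sum_v\deg(v)x_v\le8\Delta2^{ru}x(T)\le\sqrt Z\,x(T)$.

For (a), let $a$ satisfy all clauses. Select $z_g$ and $z'_g$ for the points $g=(\mu,\sum_i\theta_{\mu_i}a_i)$. Select the $R_0q^{u-r}\le Z$ cells that agree with $a$ and have $y_0=\sum_{i\notin I}\theta_{\mu_i}a_i$. For each constraint, the selected cells partition the selected points, so this is a stopping set.

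For (b), consider a point $(\mu,y)$ of a cell and a block $i\in I$. The \emph{offset} $y-\theta_{\mu_i}a_i$ does not change when $\mu_i$ varies within the cell. The cells of $S$ have at most $rq^{r-1}|S|$ offsets in all. Apply Lemma~\ref{lem:hash} to them with $h=\lceil q/n^3\rceil$. This is permitted because $shm\le q/(2r)$ and $rq^r|S|<Z^{A-1}\le h^s$.

For $v\in S$, let $v^\circ$ consist of the points of $v$ at which no $\mu_i$, $i\in I$, is exceptional for the corresponding offset. Then $|v^\circ|\ge\Delta/2$. Suppose that a point lies in $v^\circ\cap w^\circ$ and that both cells involve block $i$. Their offsets are congruent modulo $\theta_{\mu_i}$, hence equal, so the two cells give block $i$ the same value.

Thus, for each point $g$, the cells $v\in S$ with $g\in v^\circ$ all agree with a single assignment. They have distinct constraints, since a cell is determined by its constraint, its values and one of its points. There are consequently at most $R_0/16$ of them. By \eqref{eq:z},
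\[
\frac\Delta2\,x(S)\le\sum_{v\in S}\sum_{g\in v^\circ}2x_{z_g}\le\frac{R_0}8\sum_gx_{z_g}\le\frac\Delta8\,x(T).\qedhere
\]
\end{proof}

\subsection{Gap Instances for \minawgn}

Here the difficulty is that a pseudocodeword may gain Euclidean norm by giving large values to many labels of a few variables. We prevent this with long tuples of constraints. Each tuple must pay for the most heavily loaded variable that it contains. The nodes $\rho,\rho'$ below play a role similar to that of the two global nodes in~\cite[Theorem~1]{MM}.

\begin{proposition}\label{prop:awgn}
Fix $\eta\in(0,1/2)$. Given a Tanner graph $G$, a dominant set $T$ and an integer $k$, it is NP-hard to distinguish $\omega_T(G)\le k$ from $\omega_T(G)\ge k/(2\eta)$.
\end{proposition}
\begin{proof}
Take a \gapcsp instance with $\sigma=\eta^2/64$ and $m$ constraints, in which every variable occurs. Fix $t\ge4|\Sigma|^2$ with $2^{-t}\le\eta/4$. There are $k=m^t$ ordered \emph{tuples} of $t$ constraints. A tuple has $2t$ \emph{slots}, each holding a variable of the instance. A \emph{filling} of a tuple chooses a satisfying pair of symbols for each of its constraints. No consistency between these choices is required.

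The variable nodes are the fillings, which form $T$, two nodes $z_{a,y},z'_{a,y}$ for each variable $a$ and symbol $y$, and two nodes $\rho,\rho'$. The checks are:
\begin{enumerate}
\item $\{\rho,\rho'\}$, and $\{z_{a,y},z'_{a,y}\}$ for all $a,y$;
\item $\{v,\rho,\rho'\}$ for each filling $v$, and $\{v,z_{a,y},z'_{a,y}\}$ whenever $v$ puts $y$ in a slot holding $a$;
\item for each tuple, $\rho$ together with all fillings of the tuple;
\item for each tuple, each of its slots and each symbol $y$, the node $z_{a,y}$ together with all fillings of the tuple that put $y$ in that slot, where $a$ is the variable in the slot.
\end{enumerate}
Checks of types 1, 3 and 4 show that $T$ is dominant. A satisfying assignment gives a stopping set consisting of $\rho,\rho'$, the pairs $z_{a,y},z'_{a,y}$ that it selects, and one filling per tuple. In this case $\omega_T(G)\le k$.

Now suppose that no assignment satisfies more than a $\sigma$ fraction of the constraints. Scale a nonzero pseudocodeword so that $x(T)=k$. The fillings of a tuple have total value one on average. Hence $x_\rho\le1$, and $x_v\le2$ for every filling $v$.

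Call a constraint \emph{crowded} if it has a variable $a$ with $\sum_yx_{z_{a,y}}>2$. By the checks of type 4, a tuple containing a crowded constraint has total value greater than two. At most half of the tuples can do so. The fraction $\xi$ of crowded constraints thus satisfies $(1-\xi)^t\ge1/2$, whence $\xi\le1/t$.

Give each variable $a$ the list of symbols $y$ with $x_{z_{a,y}}\ge\eta/2$. For a constraint $e$, let $n_e$ be the number of satisfying pairs drawn from its two lists. If $e$ is not crowded, these lists have size at most $4/\eta$. An assignment chosen uniformly from the lists, and arbitrarily where a list is empty, then satisfies $e$ with probability at least $n_e\eta^2/16$. Consequently,
\[
\frac1m\sum_en_e\le\frac{16\sigma}{\eta^2}+\frac{|\Sigma|^2}t\le\frac12 .
\]
A filling of value at least $\eta$ uses only listed symbols, so there are at most $(\sum_en_e)^t\le k2^{-t}$ such fillings. It follows that
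\[
\sum_{v\in T}x_v^2\le\eta k+4k2^{-t}\le2\eta k ,
\]
and so $\omega_T(G)\ge k/(2\eta)$.
\end{proof}

\section{Hardness of Approximation for Sparse Codes}\label{sec:ldpc}

The following lemma bounds the degrees and lets us assign weights to the variable nodes. Splitting a check into checks of degree three is a standard operation in LP decoding~\cite{YWF}.

\begin{lemma}\label{lem:sparse}
Let $G$ have $e$ edges, put $\ell=1+\lceil\log e\rceil$, and let $M_v\ge0$ be integers. In time polynomial in $e+\sum_vM_v$ one can construct a Tanner graph $G'$ of maximum degree three whose variable nodes are $M_v$ \emph{copies} of each $v$ and between $e$ and $2e$ \emph{auxiliary} nodes. Every pseudocodeword of $G'$ \emph{extends} a pseudocodeword $x$ of $G$, in the sense that each copy of $v$ has value $x_v$ and the auxiliary nodes have total value at most
\[
\ell\sum_v\deg(v)\,x_v .
\]
Conversely, every pseudocodeword of $G$ has such an extension.
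\end{lemma}
\begin{proof}
Replace $v$ by a path of $M_v+\deg(v)$ variable nodes joined by checks of degree two. These nodes have a common value $x_v$. Of them, $M_v$ are the copies, and the others are \emph{ports}, one for each edge at $v$. Attach each check of degree at most three directly to its ports. Replace each larger check by a balanced binary tree whose internal vertices are checks and whose edges are variable nodes, the leaf edges being the ports.

By induction along the tree, the value of an edge is at most the sum of the port values on either side of it. Applied to a leaf edge, this gives the inequality of the original check. Applied to all edges, using the side away from the root, it gives the bound on the auxiliary nodes.

Conversely, given $x$, assign to each tree edge the smaller of these two sums. A leaf edge receives $x_v$, and the two edges at the root receive equal values. At a vertex whose three branches have sums $a\ge b\ge c$, the edges receive $\min\{a,b+c\}$, $b$ and $c$, which satisfy the check.
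\end{proof}

\subsection{Hardness of \minbsc}

\subsubsection{The \cweight}

We turn Proposition~\ref{prop:tower} into a statement about decoding. The two sums in \eqref{eq:slack} will have almost equal weight. The weight of the steps, however, will be spread over repetition blocks so long that $K$ errors hardly affect it. The \textsf{Ballast} of~\cite{MM} has a related purpose, that of adjusting a majority condition, although its construction is different.

Fix a rational $p\in[0,1/2)$ and put $\lambda=1-2p$. Let $G_0,Z,K,\beta$ be as in Proposition~\ref{prop:tower}. Let $M=Z^6$, and let $W=2^J$ be the least power of two with $W\ge Z^{A-5}$.

To each step $v$ we attach a \cweight. It has new variable nodes $b_j,b_j'$ and checks $\{b_j,b_j'\}$ and $\{b_{j-1},b_j,b_j'\}$ for $j\in[J]$, where $b_0=v$. These checks say exactly that $x_{b_j}=x_{b_j'}\ge x_{b_{j-1}}/2$. Write $v^*=b_J$, and call the resulting graph $G_1$. Every pseudocodeword of $G_1$ satisfies
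\[
F^*(x):=4W\sum_{v\text{ step}}x_{v^*}\ \ge\ F(x),
\]
and every pseudocodeword of $G_0$ can be continued to $G_1$ with equality. In the sum $\sum\deg(v)x_v$ over $G_1$, the heads contribute at most $F$, the steps $5F/4$, and the new nodes at most $5F^*/4$. The sum is therefore at most $4F^*$. In particular, $F^*(x)>0$ whenever $x\ne0$.

Apply Lemma~\ref{lem:sparse} to $G_1$ with $M\deg(v)$ copies of each head $v$, a \emph{block} of
\[
B=\bigl\lceil4MW(1-\beta/2)/\lambda\bigr\rceil
\]
copies of each $v^*$, and no copies of other nodes. Call the result $G^{(p)}$. It is constructed in polynomial time, and its length satisfies
\begin{equation}\label{eq:length}
Z^A\le N\le Z^{2A+6}.
\end{equation}
Its auxiliary nodes have total value at most $4\ell F^*\le\beta MF^*/8$, since $\beta M=Z$.

Call a BSC error pattern \emph{balanced} if, in every block, the costs $\gamma$ sum to within $\beta MW$ of $4MW(1-\beta/2)$. Call a head \emph{corrupted} if the costs of its copies have negative sum.

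\begin{lemma}\label{lem:decode}
If the formula is satisfiable, there is a set of at most $Z^{10}$ copies of heads such that LP decoding on $G^{(p)}$ fails on every balanced pattern that flips all of them. If it is unsatisfiable, LP decoding succeeds on every balanced pattern with at most $K$ corrupted heads.
\end{lemma}
\begin{proof}
Under a balanced pattern, the blocks contribute between $(1-3\beta/4)MF^*$ and $(1-\beta/4)MF^*$ to the cost of a pseudocodeword.

In the satisfiable case, extend the vector of Proposition~\ref{prop:tower}(a) with $F^*=F$. The heads in its support have $MF\le Z^{10}$ copies. If all of these are flipped, its cost is at most
\[
MF\bigl(-1+(1-\beta/4)+\beta/8\bigr)<0 .
\]
In the unsatisfiable case, apply Proposition~\ref{prop:tower}(b) to the set of corrupted heads. The other heads contribute nonnegative cost. Every nonzero pseudocodeword thus has cost at least
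\[
MF^*\bigl(-(1-\beta)+(1-3\beta/4)-\beta/8\bigr)>0 .\qedhere
\]
\end{proof}

\subsubsection{The Approximation Factors}

\begin{theorem}\label{th:bsc}
For every $\epsilon\in(0,1/4)$, it is NP-hard to distinguish $\kappa(G)\le N^\epsilon$ from $\kappa(G)\ge N^{1/2-\epsilon}$ for Tanner graphs of length $N$ and maximum degree three.
\end{theorem}
\begin{proof}
Use $G^{(0)}$. Every pattern with at most $K$ flips in each block is balanced, because $2K+1\le\beta MW$. By Lemma~\ref{lem:decode}, $\kappa\le Z^{10}$ in the satisfiable case and $\kappa>Z^{A-11}$ otherwise. By \eqref{eq:length}, the claim follows for large $A$.
\end{proof}

\begin{theorem}\label{th:opt}
Let $\epsilon\in(0,1/2)$. Unless \sat with $n$ clauses can be solved in time $2^{\sqrt n\polylog n}$, no polynomial-time algorithm distinguishes $\kappa(G)\le N^\epsilon$ from $\kappa(G)\ge N^{1-\epsilon}$ for Tanner graphs of length $N$ and maximum degree three.
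\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:sparse} to the graph of Proposition~\ref{prop:cells}, with $Z$ copies of each node of $T$ and no other copies. Then $Z^A\le N\le Z^{A+5}$. The copies have total value $Zx(T)$, and the auxiliary nodes have total value at most $\ell\sqrt Z\,x(T)\le Zx(T)/8$.

In the satisfiable case, extend the indicator vector of the stopping set. At most $Z^2$ copies carry more than half of its total value, so $\kappa\le Z^2$. In the unsatisfiable case, any $Z^{A-2}$ nodes carry at most $(1/4+1/8)Zx(T)$, which is less than half of the total for a nonzero pseudocodeword. So $\kappa>Z^{A-2}$. Take $A$ large, and note that $N^{O(1)}\le2^{\sqrt n\polylog n}$.
\end{proof}

The assumption of Theorem~\ref{th:opt} follows from the Satisfiability Hypothesis~\cite{SH}, which excludes running time $2^{n^{1-\delta}}$ for every $\delta>0$. We do not use the recently refuted Exponential Time Hypothesis.

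\subsection{Hardness of \minawgn}

\begin{lemma}\label{lem:omega}
Given a Tanner graph $G$ with $e\ge2$ edges and a dominant set $T$, one can compute in polynomial time an integer $M$ and a graph $G'$ of maximum degree three such that
\[
M\omega_T(G)/2\le\omega(G')\le2M\omega_T(G).
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:sparse} with $M=\ell^2e^3$ copies of each node of $T$ and no other copies. Let $x'$ extend $x$, and put $Q=\sum_{v\in T}x_v^2$. The auxiliary nodes have total value at most $\ell e\,x(T)\le Mx(T)/8$. The sum of their squares is at most $\ell^2e^2x(T)^2\le\ell^2e^2|T|Q\le MQ$. Hence $Mx(T)\le\|x'\|_1\le\frac98Mx(T)$ and $MQ\le\|x'\|_2^2\le2MQ$.
\end{proof}

As for minimum distance~\cite{DMS}, a product construction amplifies the gap. The graph $G\times G'$ has variable nodes $L\times L'$, with the checks of $G$ on every column and those of $G'$ on every row.

\begin{lemma}\label{lem:product}
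$\omega(G\times G')=\omega(G)\,\omega(G')$.
\end{lemma}
\begin{proof}
Tensor products of pseudocodewords give the upper bound. For the lower bound, let $x$ be a pseudocodeword of the product and let $y$ be its vector of row sums. Each row is a pseudocodeword of $G'$, so $\|x\|_2^2\le\|y\|_2^2/\omega(G')$. The vector $y$ is the sum of the columns and hence a pseudocodeword of $G$, so $\|y\|_2^2\le\|x\|_1^2/\omega(G)$.
\end{proof}

\begin{theorem}\label{th:awgn}
For Tanner graphs of maximum degree three, it is NP-hard to approximate \minawgn within any constant factor. For $\epsilon\in(0,1)$, no polynomial-time algorithm approximates it on these graphs within $2^{(\log N)^{1-\epsilon}}$, unless $NP\subseteq DTIME(2^{\polylog n})$.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:awgn} and Lemma~\ref{lem:omega} give a gap of $1/(8\eta)$ for every small fixed $\eta$. This proves the first claim.

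For the second, take an instance of size $n$ with gap two and form its $j$-th power, where $j=\lceil(\log n)^{1/\epsilon}\rceil$. Apply Lemma~\ref{lem:omega} with $T$ the set of all variable nodes. By Lemma~\ref{lem:product}, the gap is now at least $2^{j-2}$. The length satisfies $\log N=O(j\log n)=O(j^{1+\epsilon})$. Thus the reduction takes quasi-polynomial time, and $(\log N)^{1-\epsilon}=o(j)$.
\end{proof}

\paragraph{An Upper Bound:} The factor in Theorem~\ref{th:opt} is not attainable for \minawgn. Let $f$ be the minimum of $\|x\|_1/\|x\|_\infty$ over nonzero pseudocodewords, assuming that one exists. This is the max-fractional weight of~\cite{FWK,VK}, and it can be computed by $N$ linear programs. Since $\|x\|_\infty^2\le\|x\|_2^2\le\|x\|_1\|x\|_\infty$, we have
\[
f\le\omega(G)\le\min\{f^2,N\}\le f\sqrt N .
\]
So \minawgn has a polynomial-time $\sqrt N$-approximation. Under the assumption of Theorem~\ref{th:opt}, \minbsc does not.

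\section{Estimation of the Error-Floor}\label{sec:floor}

Let $P_{\mathrm{err}}$ be the probability that LP decoding fails on a given graph $G$. On the BSC, $P_{\mathrm{err}}=\Theta(p^{\kappa(G)})$ as the crossover probability $p$ tends to zero. On the AWGN channel with inputs $\pm1$ and noise variance $\sigma^2$, the failure region is a finite union of half-spaces, the nearest at distance $\sqrt{\omega(G)}$ from the transmitted signal. Hence $\ln P_{\mathrm{err}}\sim-\omega(G)/(2\sigma^2)$ as $\sigma\to0$. Theorems~\ref{th:bsc}--\ref{th:awgn} therefore apply directly to the slope of the error-floor.

For a given code, this slope might become visible only at extremely small noise. On the BSC, the hardness persists when the noise level is fixed in advance.

\begin{theorem}\label{th:floor}
Fix a rational $p\in(0,1/2)$ and $\epsilon\in(0,1/4)$. For LP decoding of Tanner graphs of length $N$ and maximum degree three on the BSC with crossover probability $p$, it is NP-hard to distinguish
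\[
P_{\mathrm{err}}\ge2^{-N^\epsilon}\qquad\text{from}\qquad P_{\mathrm{err}}\le2^{-N^{1/2-\epsilon}} .
\]
\end{theorem}
\begin{proof}
Use $G^{(p)}$, with the parameters of its construction. The costs in a block have expected sum $\lambda B$, which is within one of $4MW(1-\beta/2)$. By Hoeffding's inequality and a union bound, the error pattern is unbalanced with probability at most
\[
2N\exp\bigl(-\Omega(\lambda\beta^2MW)\bigr)\le2N\exp\bigl(-\Omega(Z^{A-9})\bigr)\le2^{-K-1}.
\]
Being balanced is independent of the errors on the copies of heads. In the satisfiable case, Lemma~\ref{lem:decode} therefore gives $P_{\mathrm{err}}\ge p^{Z^{10}}/2$.

The heads are corrupted independently, each with probability at most $\exp(-\lambda^2M/2)\le1/(4N)$. More than $K$ are corrupted with probability at most $\binom NK(4N)^{-K}\le2^{-K-1}$. In the unsatisfiable case, Lemma~\ref{lem:decode} thus gives $P_{\mathrm{err}}\le2^{-K}$. By \eqref{eq:length}, the claim follows for large $A$.
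\end{proof}

\section{Conclusion}\label{sec:conc}

Unless $P=NP$, no polynomial-time search for pseudocodewords or instantons can determine the error-floor exponent of LP decoding within a constant factor for all LDPC codes, on either the BSC or the AWGN channel. On the BSC the same holds for the factor $N^{1/2-\epsilon}$, and also at a fixed noise level. These are worst-case results for irregular Tanner graphs with many nodes of degree two. They make no claim about regular codes or about sum-product decoding.

Two quantitative questions remain. One is whether the factor $N^{1-\epsilon}$ of Theorem~\ref{th:opt} follows from $P\ne NP$ alone. The other is whether \minawgn is hard to approximate within some fixed power of $N$.

\end{document}
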